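# On Exact Learning for Approximately Q-Uniform Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning converges in a non-Markov environment if histories that share a state have equal optimal Q-values. We determine how far this equality can be relaxed while an agent still learns to act exactly optimally. Suppose that the state determines the optimal actions, every other action loses at least $g$, and Q-values within a state differ by at most $\Delta$. Let $H=1/(1-\gamma)$, and fix the number $A$ of actions and $g\le 1/4$. We prove that the lifetime number of suboptimal actions can be made polynomial in $H$ and the number of states if and only if $\Delta/g=O(\log H/H)$. An error of one percent of the gap can force exponentially many mistakes in $H$, in a domain with quasi-polynomially many states and known Markov transitions. If each state has a unique optimal action, the threshold becomes $\Delta/g=O(1)$, although Q-learning can still fail at order $1/H$. The upper bounds need neither resets nor ergodicity. The agent that attains them knows $\Delta$ and $g$ and is not computationally efficient.

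## 1 Introduction

An agent in a complex environment compresses its history into a state, and the resulting process is rarely Markov. Majeed and Hutter [2018] showed that Q-learning does not need it to be. It suffices that the optimal Q-values are a function of the state. They called such domains Q-value uniform decision processes (QDPs), and asked what can be guaranteed when uniformity is only approximate.

Existing answers bound the loss in terms of the approximation error, and that loss persists forever. Yet an inexact representation often supports exactly optimal behavior. If the error $\Delta$ is much smaller than the action gap $g$, then a table of approximate Q-values has an optimal greedy policy, with room to spare. One would expect such a policy to be easy to learn.

We show that it can be exponentially hard, and we locate the boundary. Write $\lambda:=\Delta/g$. For a fixed number of actions and fixed $g\le1/4$, the admissible values of $\lambda$ are as follows.

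| Goal | Ties allowed | Unique optimal actions |
|---|---|---|
| Q-learning always finds an optimal policy | up to order $1/H$ | up to order $1/H$ |
| Some agent makes polynomially many mistakes | $O(\log H/H)$ | $O(1)$ |

The first row follows from classical arguments. The second row is our contribution, and both entries are necessary and sufficient. In general, then, no agent with a polynomial mistake bound improves on the tolerance of Q-learning by more than a logarithmic factor. When optimal actions are unique, the whole factor $H$ can be removed.

The main difficulty is the lower bound for small $\lambda$. A combination lock hides a wrong action by merging a history of high value with one of low value, which makes the error as large as the gap. For small $\lambda$, the state must instead *record* that a wrong action was taken. It must keep this record for about $H$ steps, using few bits, against a player who sees the state and tries to erase it. We achieve this with the mechanism of the sum-check protocol: a false claim about a polynomial almost always remains false after a random challenge.

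Section 2 fixes notation and Section 3 defines the class of domains. Section 4 states the results, and Section 5 compares them with earlier work. Section 6 proves the upper bounds, Section 7 constructs the hard domains, and Section 8 concludes.

## 2 Setup

At time $t$ the agent takes an action $a_t$ from a set $\mathcal A$ of size $A\ge2$. It receives an observation $o_{t+1}$ from a finite set and a reward $r_{t+1}$ from a countable subset of $[0,1]$. The history grows as $h_{t+1}=h_ta_to_{t+1}r_{t+1}$.

**Definition 1 (History-based decision process)** *An environment $P$ assigns to each history and action a distribution over observation-reward pairs. A state map $\phi$ sends histories to a set $\mathcal S$ of size at most $S$.*

We consider only histories that have positive probability under some policy. The agent is told $s_t:=\phi(h_t)$. For a discount $\gamma$, let $H:=1/(1-\gamma)$. The optimal values are the unique bounded solution of

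$$Q^*(h,a)=\mathbb E[r'+\gamma V^*(h')\mid h,a],\qquad V^*(h)=\max_aQ^*(h,a).\tag{1}$$

They lie in $[0,H]$. The *gap* of an action is $D(h,a):=V^*(h)-Q^*(h,a)$. A step with $D(h_t,a_t)>0$ is a *mistake*.

Q-learning updates the visited pair $(s,a)$ by

$$q_{t+1}(s,a)=(1-\alpha_t(s,a))\,q_t(s,a)+\alpha_t(s,a)\Big(r_{t+1}+\gamma\max_bq_t(s_{t+1},b)\Big).\tag{2}$$

The rates lie in $[0,1]$, are chosen before the outcome of the step, and vanish at unvisited pairs. The usual conditions are that, almost surely and for all pairs,

$$\sum_t\alpha_t(s,a)=\infty,\qquad\sum_t\alpha_t^2(s,a)<\infty.\tag{3}$$

## 3 Approximately Q-Value Uniform Decision Processes

**Definition 2 ($(\Delta,g)$-QDP)** *A pair $(P,\phi)$ is a $(\Delta,g)$-QDP if the following hold for every state $s$ and action $a$.*

*(i) $|Q^*(h,a)-Q^*(\dot h,a)|\le\Delta$ whenever $\phi(h)=\phi(\dot h)=s$.*

*(ii) Either $D(h,a)=0$ for all $h$ with $\phi(h)=s$, or $D(h,a)\ge g$ for all such $h$.*

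*It is* strict *if every state has exactly one optimal action.*

Condition (i) with $\Delta=0$ defines a QDP. When $\Delta<g/2$, condition (ii) is just the standard assumption that nonzero gaps are at least $g$, because (i) lets a gap vary by at most $2\Delta$ within a state. By (ii), some state-based policy $\pi^*:\mathcal S\to\mathcal A$ is optimal at every history.

**Definition 3 (Mistake complexity)** *$M$ is the least integer for which some agent, given $\mathcal S,\mathcal A,\gamma,\Delta,g$, has the following property. In every $(\Delta,g)$-QDP, with probability at least $1/2$, it makes at most $M$ mistakes in its infinite lifetime. $M_{\rm strict}$ is defined in the same way for strict $(\Delta,g)$-QDPs.*

The agent may use the entire history and unlimited computation.

## 4 Main Results

**Assumption 4 (Parameters)** *$H\ge2$, $0<g\le1$ and $0<\Delta\le H$.*

This assumption holds throughout. We write $\lambda:=\Delta/g$ and $L:=\lceil H\ln(64H/g)\rceil$. The symbol $\mathrm{poly}$ denotes a fixed polynomial in $S,A,H$ and $1/g$.

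We begin with the baseline.

**Proposition 5 (Q-learning)** *(a) If $\lambda<1/(2H)$ and (3) holds, then in every $(\Delta,g)$-QDP the greedy policy of $q_t$ is almost surely optimal for all large $t$.*

*(b) If $\lambda>1/(\gamma^2H)$ and $g+\Delta\le1/2$, this conclusion fails in a strict two-state domain, under a behavior that visits every pair infinitely often.*

**Theorem 6 (Exact learning with ties)** *(a) For every $\delta\in(0,1)$ there is an agent that, in every $(\Delta,g)$-QDP, with probability at least $1-\delta$, makes at most*

$$\mathrm{poly}\cdot A^{16H\lambda}\ln(2/\delta)$$

*mistakes.*

*(b) If $240\log_2H/H\le\lambda\le1$ and $S\ge(AH^2)^{\log_2H}$, then*

$$M\ge A^{H\lambda/160}.$$

*This holds even when the state transitions are Markov and known to the agent.*

**Theorem 7 (Exact learning without ties)** *(a) For every $\delta\in(0,1)$ there is an agent that, in every strict $(\Delta,g)$-QDP, with probability at least $1-\delta$, makes at most*

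$$\mathrm{poly}\cdot(AL)^{8\lambda}\ln(2/\delta)$$

*mistakes.*

*(b) If $5\le\lambda\le\sqrt H$, $g\le1/4$ and $S\ge H$, then with $j:=\lfloor\lambda/5\rfloor$,*

$$M_{\rm strict}+1\ge(A\sqrt H)^j/(2j).$$

**Corollary 8 (Thresholds)** *Fix $A$ and $g\le1/4$, and let $\lambda$ be any function of $H$. Then $M$ is bounded by a polynomial in $S$ and $H$ if and only if $\lambda=O(\log H/H)$. Likewise, $M_{\rm strict}$ is so bounded if and only if $\lambda=O(1)$.*

## 5 Related Work

Li *et al.* [2006] ordered exact abstractions by what they preserve, from the full model down to the optimal action. Hutter [2016] studied value-uniform abstractions of histories. Majeed and Hutter [2018] proved that Q-learning converges on exact ones, and left the approximate case open; see also Majeed [2021]. Our parameter $\lambda$ interpolates between preserving $Q^*$ and preserving only the optimal actions and a gap.

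Loss bounds for approximate aggregation are given by Tsitsiklis and Van Roy [1996], Van Roy [2006] and Abel *et al.* [2016]. Proposition 5 adapts this classical error analysis, and we claim no novelty for it. Chandak *et al.* [2022] and Kara and Yüksel [2023] study the limit of Q-learning in non-Markov environments under ergodicity conditions. Eberhard *et al.* [2026] obtain an optimal reactive policy asymptotically under a structural condition called rewire-robustness.

The closest efficiency results are those of Dong *et al.* [2019; 2022]. Their optimistic Q-learning agents approach a loss of $O(\Delta)$ per step in polynomial time. Such a guarantee permits mistakes at a constant rate forever. Theorems 6 and 7 determine the cost of making the mistakes stop.

Action gaps are known to protect greedy policies from value errors [Farahmand, 2011]. Du *et al.* [2020b] learn exactly in deterministic episodic systems when the error is at most of the order of the gap divided by the square root of the eluder dimension. Exponential lower bounds in the presence of a gap are known for general linear features [Du *et al.*, 2020a; Wang *et al.*, 2021]. They use exponentially many nearly orthogonal feature vectors, which a state map does not provide. Theorem 6(b) obtains hardness for a lookup table. Its random challenges are borrowed from Lund *et al.* [1992].

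Our agent uses several known tools: delayed optimistic updates [Strehl *et al.*, 2006], a no-regret learner at each state [Tian *et al.*, 2021], and importance weighting over policies [Kearns *et al.*, 1999; Auer *et al.*, 2002]. That longer lookahead reduces abstraction error is known in planning [Efroni *et al.*, 2020]. The new ingredient in Theorem 7(a) is to measure lookahead in deviations from a reference policy, which is maintained by a vote in the spirit of Littlestone and Warmuth [1994].

## 6 Convergence Proofs

**Proof of Proposition 5(a).** Let $q^\circ(s,a)$ be the midpoint of the range of $Q^*(h,a)$ over histories with state $s$. The iterates are bounded. By (1), the conditional mean of the target in (2) is within

$$\gamma\|q_t-q^\circ\|_\infty+(1+\gamma)\Delta/2$$

of $q^\circ(s,a)$. Under (3), the running average of bounded martingale noise tends to zero almost surely [Tsitsiklis, 1994, Lemma 1]. Hence $E:=\limsup_t\|q_t-q^\circ\|_\infty$ satisfies $E\le\gamma E+(1+\gamma)\Delta/2$. The limiting error relative to $Q^*$ is therefore at most $E+\Delta/2\le H\Delta<g/2$. ∎

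The other upper bounds use two standard facts.

- *Azuma–Hoeffding.* If $Z_1,\dots,Z_n$ are adapted, $|Z_t|\le c$, and their conditional means are at least $\mu$, then $\sum_tZ_t\ge n\mu-c\sqrt{2n\iota}$ with probability at least $1-e^{-\iota}$. Terms indexed by visits that never occur are set to zero.
- *Hedge.* On any sequence of $m$ gain vectors in $[0,Y]^\Pi$, suitably tuned exponential weights has regret at most $Y\sqrt{m\ln|\Pi|/2}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2].

We first build a *rollout learner* whose average return is within $g/4$ of optimal. We then use it to identify optimal actions exactly.

**Calls and blocks.** The rollout learner is called at most $N$ times, at arbitrary histories. A call lasts $L$ steps, numbered $i=0,\dots,L-1$, and has return $G:=\sum_{i<L}\gamma^ir_{i+1}$. It is divided into blocks, and the end of the call also ends the current block. There are two variants.

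*General variant.* A block ends after $k:=\lceil8H\lambda\rceil$ steps. The exploration rule chooses actions uniformly. Put $B:=A^k$.

*Strict variant.* The learner keeps a reference policy $\pi_0$. A *deviation* is a step whose action differs from $\pi_0(s)$. A block ends immediately after its $k$-th deviation, where $k:=\lceil4\lambda\rceil$. The exploration rule follows $\pi_0$ with probability $1-1/L$ and otherwise chooses uniformly among the remaining actions. Put $B:=4(AL)^k$.

In the strict variant, a deviation to action $a$ in state $s$ at step $i$ casts a vote of weight $\gamma^i$ for $(s,a)$. Before each call, $\pi_0(s)$ is set to an action with the greatest total vote so far.

In both variants, the product of the exploration rule's action probabilities along any block is at least $1/B$. For the strict variant this uses $(1-1/L)^L\ge1/4$.

**The rollout learner.** For a parameter $\iota\ge1$, fixed at the end, set

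$$\varepsilon:=\frac g{64L},\quad\rho:=\frac\varepsilon{2H},\quad Y:=\frac{HB}\rho,$$

$$m:=\Big\lceil\frac{128Y^2(\iota+S\ln A)}{\varepsilon^2}\Big\rceil,\quad N:=\Big\lceil\frac{20ASLmH}g\Big\rceil.$$

A *node* is a pair $(i,s)$ with $0\le i\le L$. The learner stores $U(i,s)$, initially $\gamma^iH$. A block from $(i,s)$ to $(i',s')$ has *target*

$$y:=\sum_{l=i}^{i'-1}\gamma^lr_{l+1}+U(i',s')\in[0,H].$$

The blocks starting at a given node are grouped into consecutive batches of size $m$. Each batch runs a fresh copy of Hedge on $\Pi:=\mathcal A^{\mathcal S}$. If its current distribution is $\omega$, a block proceeds as follows.

1. With probability $1-\rho$, draw $\pi\sim\omega$ and follow it. Set $\hat y:=0$.
2. Otherwise follow the exploration rule, and let $u$ be the product of its probabilities for the actions taken. Set $\hat y(\pi):=y/(\rho u)$ if $\pi$ agrees with all those actions, and $\hat y(\pi):=0$ otherwise.
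3. Give Hedge the gain vector $\hat y\in[0,Y]^\Pi$.

If a batch at a node with $1\le i<L$ is completed, with mean target $\bar y$, then at the end of that call set

$$U(i,s)\leftarrow\min\{U(i,s),\ \bar y+\gamma^i\Delta+\varepsilon\}.\tag{4}$$

Each node starts at most one block per call. Thus $U(i,s)$ is constant during each of its batches, and all of $U$ is constant during each call.

**Lemma 9 (Rollouts)** *Run the general variant in a $(\Delta,g)$-QDP, or the strict variant in a strict one. Let call $c$ start at $h^c$ and have return $G_c$. With probability at least $1-(SL+1)Ne^{-\iota}$, for every $n$ up to the number of calls made,*

$$R_n:=\sum_{c\le n}\big(V^*(h^c)-G_c\big)\le\frac{ng}4+C,\qquad C:=5SLmH+3H\sqrt{N\iota}.$$

**Proof.** We proceed in five steps.

**Each batch competes with $\pi^*$.** Fix a node and a batch number. For the $t$-th block of that batch, let $f_t(\pi)$ be the conditional expected target if $\pi$ were followed throughout the block. The stopping rule depends only on the trajectory, so importance weighting gives $\mathbb E[\hat y_t(\pi)\mid\text{past}]=f_t(\pi)$. Define

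$$Z_t:=y_t-f_t(\pi^*)+\hat y_t(\pi^*)-\langle\omega_t,\hat y_t\rangle.$$

Then $|Z_t|\le2Y$. Its conditional mean is $\mathbb E[y_t\mid\text{past}]-\langle\omega_t,f_t\rangle\ge-\rho H=-\varepsilon/2$. Except with probability $e^{-\iota}$, if the batch is completed then

$$\sum_t\big(y_t-f_t(\pi^*)\big)\overset{(a)}\ge-\frac{\varepsilon m}2-2Y\sqrt{2m\iota}-Y\sqrt{\frac{mS\ln A}2}\overset{(b)}\ge-\varepsilon m.\tag{5}$$

Here (a) combines Azuma–Hoeffding with the Hedge bound, and (b) is the choice of $m$. There are at most $SLN$ choices of node and batch number. Assume (5) for all of them.

**$U$ stays optimistic.** We claim that $U(i,\phi(h))\ge\gamma^iV^*(h)$ for all $i$ and $h$. This holds initially. While it holds, optional stopping and the optimality of $\pi^*$ give $f_t(\pi^*)\ge\gamma^iV^*(h_t)$ for a block starting at step $i$ and history $h_t$.

Within a state, $V^*$ varies by at most $\Delta$. So (5) gives $\bar y\ge\gamma^i(V^*(h)-\Delta)-\varepsilon$ for every history $h$ of that state. Hence (4) preserves the claim.

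**The targets telescope.** If a call starts at $h$ and its blocks start at nodes $x_0,x_1,\dots$, then

$$V^*(h)-G=\big(V^*(h)-y_0\big)+\sum_{b\ge1}\big(U(x_b)-y_b\big)+\gamma^LH.$$

Sum this over the first $n$ calls and group the terms by node and batch.

- A completed batch with $i=0$ contributes at most $\varepsilon m$, by (5) and optimism.
- A completed batch with $i\ge1$ contributes at most $m(U_{\rm old}-U_{\rm new})+m(\gamma^i\Delta+\varepsilon)$, by (4).
- At each node, $U$ decreases by at most $H$ in total, and the unfinished batch contributes at most $mH$.

Let $J_n$ be the sum of $\gamma^i$ over the starting steps of all blocks other than the first in each call. Since $\gamma^LH+L\varepsilon\le g/32$,

$$R_n\le ng/32+2SLmH+\Delta J_n.\tag{6}$$

**General variant.** Here $J_n\le n\gamma^k/(1-\gamma^k)\le nH/k$. Thus $\Delta J_n\le ng/8$, and the lemma follows.

**Strict variant.** Let $W_n(s)$ be the sum of $\gamma^i$ over mistakes made in state $s$ during the first $n$ calls, and let $W_n:=\sum_sW_n(s)$.

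By strictness, every vote for an action other than $\pi^*(s)$ is a mistake. These votes total at most $W_n(s)$. Now consider the last call, if any, in which $\pi^*(s)$ received a vote. At its start $\pi_0(s)\ne\pi^*(s)$, so the vote for $\pi^*(s)$ was at most the vote for a suboptimal action, hence at most $W_n(s)$. That call added at most $H$. All votes together therefore weigh at most $2W_n+SH$.

Each block counted in $J_n$ follows a block containing $k$ deviations, all at earlier steps. Consequently

$$\Delta J_n\le\frac\Delta k(2W_n+SH)\le\frac{gW_n}2+\frac{SH}4.\tag{7}$$

Iterating (1) over a call gives

$$V^*(h)=\mathbb E\Big[G+\sum_{i<L}\gamma^iD(h_i,a_i)+\gamma^LV^*(h_L)\Bigm|\text{past}\Big].$$

So the increments of $R_n-gW_n$ have nonnegative conditional mean. They are bounded in absolute value by $2H$. Except with probability $Ne^{-\iota}$, it follows that $gW_n\le R_n+3H\sqrt{N\iota}$ for all $n$.

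Substitute this and (7) into (6), and move $R_n/2$ to the left. The result is $R_n\le ng/16+C$. ∎

**Proof of Theorems 6(a) and 7(a).** The agent keeps a separate rollout learner for each pair $(s,a)$. Initially all states are *unsettled*. Outside a trial, it behaves as follows.

- In a settled state, it takes the action stored for that state.
- In an unsettled state $s$, it starts a *trial*. It takes a uniformly random action $a$, receives $r'$, and calls the learner for $(s,a)$. It then adds $r'+\gamma G$ to a score $X(s,a)$.

After $N$ trials from $s$, it settles $s$ and stores an action of greatest score.

Fix a state that becomes settled. Let $h_1,\dots,h_N$ be the starting histories of its trials, $a_1,\dots,a_N$ their first actions, and

$$\bar Q(a):=\frac1A\sum_tQ^*(h_t,a).$$

No rollout has expected return above $V^*$. Azuma–Hoeffding therefore gives

$$X(s,a)\le\bar Q(a)+H\sqrt{2N\iota}.\tag{8}$$

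In the other direction,

$$\begin{aligned}X(s,a)&\overset{(a)}\ge\sum_{t:\,a_t=a}\big(r'_t+\gamma V^*(h'_t)-g/4\big)-C\\&\overset{(b)}\ge\bar Q(a)-\frac{Ng}{4A}-2H\sqrt{2N\iota}-C.\end{aligned}\tag{9}$$

Here (a) is Lemma 9 and (b) is Azuma–Hoeffding.

If $a^*$ is optimal and $a$ is not, then $\bar Q(a^*)-\bar Q(a)\ge Ng/A$. Hence

$$X(s,a^*)-X(s,a)\ge\frac{3Ng}{4A}-5SLmH-8H\sqrt{N\iota}>0.$$

Indeed, each subtracted term is at most $Ng/(4A)$. The first bound is the definition of $N$, and the second follows from $N\ge m\ge1024A^2H^2\iota/g^2$. So every stored action is optimal. Mistakes occur only in trials, which occupy at most $SN(L+1)$ steps.

The total failure probability is at most $4S^2ALNe^{-\iota}$. We have $N\le c\iota$, where $c=\mathrm{poly}\cdot B^2$ does not depend on $\iota$. Taking $\iota:=2\ln(4S^2ALc/\delta)$ makes the failure probability at most $\delta\iota e^{-\iota/2}\le\delta$.

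Finally, $\ln B\le\mathrm{poly}$ by Assumption 4. Substituting $B\le A^{8H\lambda+1}$ or $B\le4(AL)^{4\lambda+1}$ gives the two bounds. ∎

## 7 Hard Domains

We construct three domains. In each, we exhibit a bounded solution of (1), which must then be the optimal value function.

### 7.1 A Domain That Records Mistakes

Let $\beta$ be the largest power of two not exceeding $A$. Let $F=\beta^\ell$ be the smallest power of $\beta$ exceeding $H^2$. Then $F\le AH^2$ and $\ell\le3\log_2H$.

**Lemma 10 (Hidden polynomial)** *Let $\lambda\le1$, $d\ge2$ and $n:=2^d$, and suppose $20n\ell\le H\lambda$. If $S\ge F^{d+3}$, then $M\ge F^{n-2}$.*

**Proof.** The hypotheses imply $H\ge H\lambda\ge80$. Let $\mathbb F$ be the field with $F$ elements, and identify its elements with strings of $\ell$ digits in base $\beta$. Each action writes a digit. Any surplus actions write the digit zero.

The secret is a multilinear polynomial $f:\mathbb F^d\to\mathbb F$ with $f(0)=0$. There are $F^{n-1}$ such polynomials. Multilinearity gives

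$$f(x+te_i)=f(x)+t\,\partial_if(x).\tag{10}$$

**States and transitions.** A state is a tuple $(c,x,y,\sigma)$. It consists of a counter $c\in\{0,\dots,n-1\}$, a point $x\in\mathbb F^d$, a claimed value $y\in\mathbb F$, and a string $\sigma$ of fewer than $\ell$ digits. There are at most $nF^{d+2}\le F^{d+3}$ states. The start state is $(0,0,0,\text{empty})$.

Let $i(c):=\min\{d,1+\nu(c+1)\}$, where $\nu(u)$ is the exponent of two in $u$.

At every step, with probability $1-\gamma$, the process *resets* to the start state. Otherwise the agent's digit is appended to $\sigma$. If this completes a field element $z$, the environment draws $t$ uniformly from $\mathbb F\setminus\{0\}$ and moves to

$$\big(c+1\bmod n,\ \ x+te_{i(c)},\ \ y+tz,\ \ \text{empty}\big).$$

The agent observes the state and whether a reset occurred. These transitions are Markov and do not depend on $f$.

**False claims persist.** Call a state *honest* if $y=f(x)$ and $\sigma$ is a prefix of $\partial_{i(c)}f(x)$. The start state is honest. In an honest state, call an action *correct* if it writes the next digit of $\partial_{i(c)}f(x)$.

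By (10), completing $z$ changes the error $y-f(x)$ to

$$\big(y-f(x)\big)+t\big(z-\partial_{i(c)}f(x)\big).$$

Conditional on no reset, three facts follow.

- A correct action in an honest state leads to an honest state.
- Any other action in an honest state leads to a dishonest state, because $t\ne0$.
- From a dishonest state $s$, action $a$ leads to an honest state with some probability $p(s,a)\le1/(F-1)$, because a nonzero affine function of $t$ has at most one root.

For honest $s$, put $p(s,a):=0$.

**Rewards.** We define a *credit* $w(h)$, which the agent does not observe. It is zero in dishonest states and equals $2g$ initially. Put $\bar w:=2g+\Delta/2$. After a step from $(s,a)$ into an honest state, set

$$w':=\begin{cases}2g\,(1-\gamma Hp(s,a))&\text{after a reset},\\\min\{w/\gamma^2,\bar w\}&\text{without reset, if }s\text{ is honest},\\2g&\text{without reset, if }s\text{ is dishonest}.\end{cases}$$

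A correct action in an honest state earns $\max\{0,w-\gamma^2\bar w\}$. Every other reward is zero.

Since $F>H^2$ and $H\lambda\ge80$, we have $2gH/(F-1)\le\Delta/2$. Thus, in honest states,

$$2g-\Delta/2\le w(h)\le2g+\Delta/2.\tag{11}$$

The rewards are at most $(1-\gamma^2)\bar w\le5g/H\le1$.

**Optimal values.** Put $V(h):=2\gamma g+w(h)$. For a correct action in an honest state,

$$\mathbb E[r'+\gamma V(h')]=r'+2\gamma^2g+2\gamma(1-\gamma)g+\gamma^2\min\{w/\gamma^2,\bar w\}=2\gamma g+w.$$

For every other state-action pair, writing $p=p(s,a)$,

$$\mathbb E[r'+\gamma V(h')]=2\gamma^2g+2\gamma(1-\gamma)g(1-\gamma Hp)+2\gamma^2gp=2\gamma g.$$

Hence $V=V^*$, and these are the optimal Q-values. In a dishonest state all actions are optimal. In an honest state the incorrect actions have gap $w\ge g$. By (11), the domain is a $(\Delta,g)$-QDP.

**An honest sweep determines the secret.** A *sweep* is a sequence of $n\ell$ consecutive states, with no reset between them, that begins with $c=0$ and empty $\sigma$. It contains $n$ claims $(x_c,y_c)$. We show that a multilinear polynomial is determined by its values at $x_0,\dots,x_{n-1}$.

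Use induction on $d$, the case $d=0$ being trivial. During a sweep, coordinate $d$ changes exactly once, between $x_{n/2-1}$ and $x_{n/2}$, and by a nonzero amount. Within each half, the other coordinates change in the order prescribed for dimension $d-1$. By induction, the values determine the polynomial on two distinct hyperplanes on which coordinate $d$ is constant. It is affine in that coordinate, so it is determined everywhere.

Therefore any given sweep is entirely honest for at most one secret.

**A reward requires an honest sweep.** Suppose the current reward is positive. Let the current state be the last of a maximal run of $u$ honest states with no reset between them. The first has credit at most $2g$, so $w\le2g\gamma^{-2(u-1)}$. Since $w>\gamma^2\bar w$,

$$1-\frac{2u}H\le\gamma^{2u}<\frac1{1+\lambda/4}\le1-\frac\lambda5.$$

Thus $u>H\lambda/10\ge2n\ell$, and the run contains an entire sweep.

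**Counting mistakes.** Run any agent in the reference environment that has the same transitions and all rewards zero. Independently draw $f$ uniformly.

Resets divide time into epochs with independent geometric lengths of mean $H$. Call an epoch *long* if it has at least $n\ell$ states. This has probability at least $1-n\ell/H\ge1/2$. Let $\tau$ be the time at which $M+1$ long epochs have ended. Wald's identity gives $\mathbb E\tau\le2H(M+1)$.

At most $\tau$ sweeps have occurred by then. Since $f$ is independent of the reference run, the probability that any of them is entirely honest is at most $2H(M+1)/F^{n-1}$.

Outside this event, the environment with secret $f$ also pays zero throughout. Using the same random choices, its run coincides with the reference run. Each long epoch then contains a mistake, since otherwise its first sweep would be honest.

An agent that makes at most $M$ mistakes with probability at least $1/2$ for every $f$ must therefore satisfy

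$$M+1\ge F^{n-1}/(4H)\ge20F^{n-2}.\qquad∎$$

**Proof of Theorem 6(b).** Choose the largest $d$ with $20\cdot2^d\ell\le H\lambda$. The hypothesis gives $H\lambda\ge80\ell$, so $d\ge2$. Also $d+3\le\log_2H$, so there are enough states. Finally, $n\ell>H\lambda/40$ and $\beta^2\ge A$. Lemma 10 gives

$$M\ge F^{n/2}=\beta^{n\ell/2}\ge A^{H\lambda/160}.\qquad∎$$

The approximation error in this domain is small relative to the gap in each individual state. Dishonest states are exactly Q-uniform, and in honest states the error is at most $\lambda$ times any nonzero gap.

### 7.2 A Domain with Unique Optimal Actions

**Proof of Theorem 7(b).** Let $K:=\lceil2\sqrt H\rceil$, so that $jK\le H/2$. Time is divided into rounds of $K$ steps. The state $(c,i,b)$ gives the round number modulo $j$, the position $i\in\{0,\dots,K-1\}$, and a bit recording whether a nonzero action has been taken in this round. There are $2jK\le H$ states.

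For each $c$, the secret specifies a position $i_c$ and an action $a_c\ne0$. Define $\pi^*(c,i_c,0):=a_c$, and let $\pi^*$ be zero elsewhere. A round is *perfect* if it follows $\pi^*$ throughout.

The hidden credit starts at $w=g$. If $w>0$ and $a=\pi^*(s)$, set

$$z:=\min\Big\{\frac{w+g\,\mathbf 1[a\ne0]}\gamma,\ \Delta-g\Big\},\qquad e:=w+g\,\mathbf 1[a\ne0]-\gamma z.$$

Otherwise set $z:=e:=0$. The reward is $g\,\mathbf 1[a=0]+e$. The next credit is $z+g$ if the round ends, and $z$ otherwise.

Thus $w\in[g,\Delta]$ until the first departure from $\pi^*$ in a round. For the rest of that round $w=0$ and $\pi^*(s)=0$. Also $0\le e\le2g+\Delta/H\le3g$, so the rewards lie in $[0,1]$.

**Optimal values.** Put $u_i:=Hg+\gamma^{K-i}g/(1-\gamma^K)$. Then $u_i=g+\gamma u_{i+1}$ and $u_K=u_0+g$. With $V(h):=u_i+w(h)$,

$$r'+\gamma V(h')=\begin{cases}u_i+w&\text{if }a=\pi^*(s),\\u_i-g\,\mathbf 1[a\ne0]&\text{otherwise}.\end{cases}$$

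So $V=V^*$, and the domain is a strict $(\Delta,g)$-QDP.

**Counting mistakes.** Suppose fewer than $j$ perfect rounds immediately precede the current one. The credit has then received at most $2j$ increments of $g$ over at most $jK$ steps. The first argument of the minimum defining $z$ is at most

$$2jg\gamma^{-jK}\le4jg\le\Delta-g,$$

so $e=0$.

Run the agent for $j(M_{\rm strict}+1)$ rounds with the reference rewards $g\,\mathbf 1[a=0]$, and draw the secret independently and uniformly. Any $j$ consecutive rounds are perfect for at most one of the $(K(A-1))^j\ge(A\sqrt H)^j$ secrets.

Unless some such window is perfect, the true and reference runs coincide, and every group of $j$ rounds contains a mistake. A union bound over the windows gives $j(M_{\rm strict}+1)/(A\sqrt H)^j\ge1/2$. ∎

### 7.3 A Domain That Misleads Q-learning

**Proof of Proposition 5(b).** There are two states, $0$ and $1$, and two actions, *stay* and *move*. The process starts in state $0$. Staying pays $1/2$, except immediately after entering state $1$, when it pays $1/2+\Delta$. Moving pays $1/2-g-\gamma\Delta$ from state $0$ and $1/2-g$ from state $1$.

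The optimal value is $H/2+\Delta$ just after entering state $1$, and $H/2$ otherwise. Moving always has Q-value $H/2-g$. The domain is therefore a strict $(\Delta,g)$-QDP in which staying is optimal.

Let the behavior alternate between staying and moving. It visits all four pairs, and its data are those of an MDP in which staying in state $1$ always pays $1/2+\Delta$. Q-learning converges to the optimal Q-values of that MDP. There, moving from state $0$ and then staying is worth $H/2-g+\gamma^2H\Delta>H/2$. The limiting greedy policy therefore moves. ∎

### 7.4 The Thresholds

**Proof of Corollary 8.** Sufficiency follows from Theorems 6(a) and 7(a). For necessity, note that both complexities are nondecreasing in $\Delta$.

Suppose $H\lambda/\log H$ is unbounded, and replace $\lambda$ by $\min\{\lambda,1\}$. For every fixed $d\ge2$, Lemma 10 applies for arbitrarily large $H$. With $S=F^{d+3}\ge H$ it gives

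$$M\ge S^{(2^d-2)/(d+3)}.$$

The exponent is unbounded in $d$.

Suppose instead that $\lambda$ is unbounded. For every fixed $j$, we may reduce $\lambda$ to $5j$ and apply Theorem 7(b) for arbitrarily large $H$. With $S=\lceil H\rceil$ this gives $M_{\rm strict}+1\ge H^{j/2}/(2j)$. ∎

## 8 Conclusion

We have determined how much Q-uniformity an agent needs in order to learn exactly optimal behavior with polynomially many mistakes, for a fixed number of actions and a fixed gap. In general the error must be $O(g\log H/H)$, which is only a logarithmic factor beyond the tolerance of Q-learning. With unique optimal actions, an error of any constant multiple of $g$ is admissible.

Two questions remain. Our exponential lower bound uses quasi-polynomially many states, and we do not know whether polynomially many suffice. Our agent maintains weights over all state-based policies, and we do not know whether the constant tolerance in Theorem 7 can be attained in polynomial computation time.
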